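# Convergence Rates of Online Random Forests with a Bounded Fringe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online random forests save memory by allowing only a bounded fringe of leaves to be split. We determine what this costs in accuracy, with matching upper and lower bounds for every fringe size. With a fixed fringe in dimension $D$, the best expected cell diameter after $n$ points has order $n^{-1/(2D)}$, $n^{-1/(2D-1)}$, $n^{-1/(D+1)}$ or $n^{-1/D}$, according to whether splits are axis aligned through data points, axis aligned, linear or quadratic.

## 1 Introduction

Most of the memory of an online decision tree holds statistics for splits that have not yet been made. The usual remedy is to keep these statistics in at most $F$ leaves, called the fringe. Denil et al. (2013) include this device in their consistency analysis of online random forests. They name convergence rates, and splits of linear or quadratic shape, as two directions for future work.

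We ask how much more data a forest needs because its fringe is bounded. The answer joins these two directions. A leaf of probability $p$ holds its place in the fringe for about $1/p$ steps before it sees a single point. Producing $K$ equal cells by halving therefore takes about $K^2/F$ steps, as if the dimension had been doubled.

We prove that the algorithm of Denil et al. suffers this doubling for every setting of its parameters. We then find exactly how much of it can be avoided with each shape of split. For Lipschitz posteriors, a fixed fringe is compatible with the offline minimax rate only for $D\le3$ if splits are axis aligned. With linear splits, one active leaf is enough in every dimension. To our knowledge these are the first rates, upper or lower, for trees with a bounded fringe.

## 2 Related Work

Leaf deactivation comes from the Hoeffding trees of Domingos and Hulten (2000), where it is a heuristic. The online forests of Saffari et al. (2009) also wait for data in a leaf before splitting it. The closest work to ours is Denil et al. (2013), from which we take the setting and the separation of structure points from estimation points. Their analysis gives no rates.

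Minimax rates are known for the Mondrian forests of Lakshminarayanan et al. (2014), including online and adaptive versions (Mourtada et al., 2017; 2020; 2021). O'Reilly and Tran (2024) obtain minimax rates for oblique random tessellations. None of these results limits the number of leaves eligible for splitting. Without that limit, axis aligned and oblique splits have the same optimal rate on the classes we consider.

Memory has been studied in other forms. Khannouz and Glatard (2022) compare strategies for Mondrian forests that have run out of space, and Köbschall et al. (2026) control tree size with Rademacher bounds. Ta and Vu (2026) give nearly tight space bounds for finding one good split in a stream. Our question concerns the time needed to grow the whole partition.

Our fastest trees make very unbalanced splits. CART has a known preference for such splits (Breiman et al., 1984), which Ishwaran (2015) argues can be useful for other reasons. Removing slices of small diameter from a convex set is the operation behind the dentability index (Lancien, 2006). Division by successive hyperplane cuts is studied by Bezdek and Bezdek (1995) and Cañete et al. (2023), who count cuts without weighting them by the volume of the piece being cut.

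We borrow three devices: tangent planes to a paraboloid (Edelsbrunner and Seidel, 1986), leader clustering (Hartigan, 1975), and the discriminator argument for majority votes (Hajnal et al., 1993).

## 3 Online Random Forests with a Bounded Fringe

Fix $D\ge2$ and $B\ge1$. The data $(X_t,Y_t)$ are independent copies of a test point $(X,Y)\in[0,1]^D\times\{-1,1\}$. The law $\mu$ of $X$ has a density with values in $[1/B,B]$, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. For $0<s\le1$, let $\mathcal H_s$ be the set of such distributions with $|\eta(x)-\eta(x')|\le\|x-x'\|^s$.

### 3.1 Tree Construction

A *tree with fringe $F$* starts with the cube as its only leaf. Step $t$ has three parts.

1. The tree declares at most $F$ leaves *active*.
2. The point $(X_t,Y_t)$ arrives.
3. If the leaf containing $X_t$ is active, the tree may split it in two.

Splits are permanent. Each decision may depend on all data seen so far and on independent randomness. The active set may change freely between steps. We write $A_t(x)$ for the leaf containing $x$ after step $t$.

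### 3.2 Split Shapes

We consider four nested families.

- A **sampled** split thresholds one coordinate at its value in a point that fell in the leaf while the leaf was active.
- An **axis aligned** split thresholds one coordinate anywhere.
- A **linear** split thresholds a linear function.
- A **quadratic** split thresholds a polynomial of degree at most two.

The bounded fringe algorithm of Denil et al., with its cells intersected with the cube, makes sampled splits.

### 3.3 Prediction

A forest consists of $M$ trees on the same stream, each with fringe $F$ and with arbitrary dependence between them. At time $n$ each leaf receives a label, which may depend on all the data. The forest $g_n$ takes the majority vote, with ties going to $-1$. Its probability of error is $L(g_n)$, and the Bayes risk is $L^*$.

## 4 Theory

This section contains the results and a guide to their proofs. The algorithms are in Appendix A and the proofs are in Appendix B. Positive constants $c,C$ depend only on $D$ and $B$, and also on $s$ and $M$ in statements about risk. They never depend on $n$ or $F$.

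For each family define $\rho=\rho(n,F)$ as follows.

| Splits | $\rho(n,F)$ |
|---|---|
| sampled | $\max\{n^{-1/D},\ (Fn)^{-1/(2D)}\}$ |
| axis aligned | $\max\{n^{-1/D},\ (Fn)^{-1/(2D-1)}\}$ |
| linear | $\max\{n^{-1/D},\ (F^{1/(D-1)}n)^{-1/(D+1)}\}$ |
| quadratic | $n^{-1/D}$ |

The standard route to consistency is to show that $\operatorname{diam}A_n(X)\to0$. Our first result gives the best possible speed.

**Theorem 1.** *Fix a family and $n,F\ge1$. If $X$ is uniform, every tree with fringe $F$ satisfies $\mathbb E\operatorname{diam}A_n(X)\ge c\rho$. There is a tree with fringe $F$, depending only on $n,F,D,B$, that satisfies $\mathbb E\operatorname{diam}A_n(X)\le C\rho$ for every admissible $\mu$.*

Large cells need not make a forest inaccurate, since splits can adapt to the labels and large cells from different trees can have small intersections. Nevertheless, the same quantity governs the worst case risk.

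**Theorem 2.** *Fix a family, $M\ge1$ and $0<s\le1$. For all $n,F\ge1$,*
$$
c\big(n^{-s/(2s+D)}+\rho^s\big)\le\inf\ \sup_{\mathcal H_s}\ \big(\mathbb E L(g_n)-L^*\big)\le C\big(n^{-s/(2s+D)}+\rho^s\big),
$$
*where the infimum is over forests of $M$ trees with fringe $F$.*

The trees that improve on the first row of the table are tuned to the horizon $n$. This is necessary.

**Theorem 3.** *Let $X$ be uniform. Every tree with a fixed fringe $F$ grown on an infinite stream, even with arbitrary measurable splits, satisfies*
$$\limsup_{t\to\infty}\ (Ft)^{1/(2D)}\,\mathbb E\operatorname{diam}A_t(X)\ge c .$$
*There is a tree with sampled splits for which this upper limit is at most $C$.*

The lower bounds begin with a budget constraint.

**Lemma 4.** *For integers $0\le a<b$, the expected sum of $1/\mu(A)$ over the cells $A$ split at steps $a+1,\dots,b$ is at most $F(b-a)$. In particular, the expected number of these cells with $\mu(A)\le v$ is at most $F(b-a)v$.*

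It is therefore cheapest to cut small cells from large parents. The shape of the split limits how far this can be done. An axis aligned cell of diameter $h$ has a parent of volume at most $h^{D-1}$. A hyperplane can cut a small cap from a large parent, but this rounds the parent, and later caps must be thin. The next inequality quantifies the second effect, using volume times mean width as a potential. Here $|A|$ denotes volume.

**Proposition 5.** *Partition the cube by $N$ successive linear splits of cells of positive volume, and let $W$ be the sum of $1/|A|$ over the cells that were split. For $0<h<1$, the total volume $V$ of the leaves of diameter at most $h$ satisfies*
$$V^D\le C\,h^{D^2-1}\,W\,N^{D-2}.$$

These facts show that small cells are rare.

**Proposition 6.** *Let $X$ be uniform and $0<h<1$. For a tree with fringe $F$,*
$$
\mathbb P(\operatorname{diam}A_n(X)\le h)\le
\begin{cases}
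2DFn\,h^{2D}&\text{with sampled splits},\\
2Fn\,h^{2D-1}&\text{with axis aligned splits},\\
C\,(Fn^{D-1}h^{D^2-1})^{1/D}&\text{with linear splits},\\
2n\,h^D&\text{with any splits}.
\end{cases}
$$
*Hence, in each family, $\mathbb P(\operatorname{diam}A_n(X)\le\epsilon\rho)\le C\epsilon$ for $0<\epsilon<1$.*

The upper bounds use two main procedures. The first makes balanced sampled splits in the first $d$ coordinates. Call the longest of the first $d$ sides of a box its *size*. The procedure stops splitting a cell once its size is at most $R$.

**Proposition 7.** *Let $d\in\{D-1,D\}$ and $0\le R\le1$. Under LongestSide$(d,R)$, each of the first $d$ sides of a non-root cell is at least one third of the size of its parent. For $t\ge1$ and positive $r\in[R,1]$,*
$$\mathbb P(A_t(X)\text{ has size}>r)\le C\,\frac{r^{-d}}t\max\Big\{1,\frac{r^{-d}}F\Big\}.$$

With $d=D-1$ and $R>0$ this produces *$R$-columns*: sets $S\times[0,1]$, where $S$ is a box with sides in $[R/3,R]$. The second procedure removes small pieces from the top of a column, keeping the top of the remainder close to a paraboloid.

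**Proposition 8.** *There are constants $h_0\in(0,1)$ and $C_0$ with the following property. Let $0<h\le h_0$ and $h\le R\le1$. Run Peel$(h,R)$ for $\lceil C_0Rh^{-(D+1)}\rceil$ steps in a leaf that is an $R$-column $S\times[0,1]$. It uses one active leaf and creates at most $CR^Dh^{-(D+1)}$ leaves, which satisfy*
$$\mathbb E\big[\operatorname{diam}A(X)\,\mathbb I\{X\in S\times[0,1]\}\big]\le Ch|S|.$$
*Its splits are linear, and they are axis aligned when $R=h$.*

For Theorem 1 we take narrow columns when splits must be axis aligned, and about $F$ wide columns when they may be linear. For the lower bound in Theorem 2 we construct one oscillating posterior that nearly averages out on every convex set of large diameter. No tree can correlate well with it, so no vote among $M$ trees can reproduce its sign.

## 5 Examples

### 5.1 Comparison to Offline Rates

The offline minimax rate is $n^{-s/(2s+D)}$. By Theorem 2, it is attainable exactly when $F$ is at least of order $n^{\max\{a,0\}}$, with $a$ as follows.

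| Splits | $a$ | A fixed fringe suffices when |
|---|---|---|
| sampled | $(D-2s)/(D+2s)$ | $D\le2s$ |
| axis aligned | $(D-1-2s)/(D+2s)$ | $D\le2s+1$ |
| linear | $(D-1)(1-2s)/(D+2s)$ | $s\ge1/2$ |
| quadratic | $0$ | always |

For linear splits the threshold $s=1/2$ does not depend on the dimension.

### 5.2 The Algorithm of Denil et al.

With fixed $M$ and $F$, this algorithm has worst case excess risk at least $c(Fn)^{-s/(2D)}$. No change to its split criterion, activation policy or leaf estimates can remove the bound. For Lipschitz posteriors, excess risk $\epsilon$ requires at least of order $\epsilon^{-2D}/F$ points, compared with $\epsilon^{-(D+2)}$ offline.

Changing only the shape of its splits would not give smaller cells, because it also requires data in both candidate children. Suppose each active leaf holds at most $m$ candidates of any shape, and a candidate is usable only after both its children have received a later point. For uniform $X$, the expected number of candidate children of volume at most $h^D$ hit in one step is at most $2mFh^D$. Thus $\mathbb P(\operatorname{diam}A_n(X)\le h)\le2mFnh^{2D}$ for $h<1$.

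### 5.3 Advantage of Restarting

Grow a new tree on each block of times $(2^i,2^{i+1}]$, and predict with the last completed one. This uses $F$ active leaves and attains the rates of Theorems 1 and 2 at all times. By Theorem 3, discarding trees can therefore shrink cells polynomially faster than refining one tree, even on a stationary stream.

## 6 Discussion and Future Work

A bounded fringe changes the exponent in the convergence rate, and the new exponent depends on the shape of the splits.

Our lower bounds concern trees that wait for a point before each split. They do not apply to every learner with limited memory; a grid fixed in advance never waits. The trees in our upper bounds ignore the labels when splitting and serve to show that the lower bounds are exact. We do not claim that the information gain rule of Denil et al. attains the rate for sampled splits. For linear splits, our optimal classifier pools label counts between nearby leaves (see Remark 11).

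The lower bound constant in Theorem 2 decreases with $M$, and the rate for a growing number of trees remains open. Theorem 3 concerns the cells of one tree, and we have not determined the best risk of a forest that has no horizon and never restarts.

## A Algorithm pseudo-code

**Algorithm 1: LongestSide$(d,R)$.** At each step:

1. Among the leaves of size greater than $R$, activate the $F$ of largest size, or all of them if there are fewer.
2. In each active leaf, select a longest side among the first $d$.
3. If $X_t$ falls in an active leaf and projects into the middle third of the selected side, split that side at $X_t$.

**Algorithm 2: Peel$(h,R)$.** Translate the column so that its lowest corner is the origin, and write its points as $(y,z)\in S\times[0,1]$. For $p\in\mathbb R^{D-1}$ put
$$\ell_p(y,z)=z+\frac{2\langle p,y\rangle-\|p\|^2}R.$$
The active leaf $K$ is initially the column. For $j=0,1,\dots$, as long as $\Lambda=2D\cdot2^{-j}\ge\sqrt h$, run stage $j$:

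1. Set $\gamma=2^{j/2}h$, $\ b=\min\{R,\sqrt{\Lambda R}\}$ and $\delta=D\min\{\gamma,\gamma^2/R\}$.
2. Set $P=\gamma\mathbb Z^{D-1}\cap[0,b)^{D-1}$.
3. For each level $\lambda=\Lambda,\Lambda-\delta,\Lambda-2\delta,\dots$ greater than $\Lambda/2$, go through all $p\in P$. For each $p$, wait for a point in $K$, split off $K\cap\{\ell_p\ge\lambda-2\delta\}$ if it is nonempty, and let $K$ be the remainder.

**Algorithm 3: Balls$(n)$.** The active leaf $K$ is initially the cube. For $j=0,1,\dots$, as long as $r_j=2^jn^{-1/D}\le1$, run a stage of $T_j=\lfloor2^{-j/2}n/4\rfloor$ steps. Whenever $X_t\in K$, split off the part of $K$ within distance $r_j$ of $X_t$, and let $K$ be the remainder.

## B Proofs of the Rates

### B.1 A note on notation

Constants may change from line to line. We often use that a set of diameter at most $h$ has volume at most $h^D$. For a nonempty convex subset $K$ of the cube, let
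$$w(K)=\int\sup_{x\in K}\langle x,v\rangle\,d\sigma(v),$$
where $\sigma$ is the uniform probability measure on the unit sphere, and let $w(\emptyset)=0$. This is half the mean width. It is monotone under inclusion, and $0\le w\le\sqrt D$.

### B.2 Preliminaries

*Proof of Lemma 4.* Almost surely no active cell of measure zero is hit. The sum in question is then at most
$$\sum_{t=a+1}^b\ \sum_{A\text{ active at }t,\ \mu(A)>0}\frac{\mathbb I\{X_t\in A\}}{\mu(A)}.$$
The active set is chosen before $X_t$ arrives, so each inner sum has conditional mean at most $F$. ∎

**Lemma 9.** *Suppose a hyperplane splits a convex subset $K$ of the cube into parts $A$ and $A'$ of positive volume, with $\operatorname{diam}A\le h$. Then*
$$|A|^D\le Ch^{D^2-1}\big(w(K)-w(A')\big).$$

*Proof.* Pass to closures, so that $A=K\cap\{\langle x,u\rangle\ge\beta\}$ for a unit vector $u$. Let $a$ maximize $\langle\cdot,u\rangle$ on $A$, and let $\ell=\langle a,u\rangle-\beta$. Then $0<\ell\le h$ and $|A|\le\ell h^{D-1}$.

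For $x\in A'$, the segment from $a$ to $x$ meets the hyperplane at a point $x'\in A$, and $x-a=\theta(x'-a)$ with $\theta\ge1$. If $v$ is a unit vector with $\|v-u\|\le\ell/(2h)$, then
$$\langle x'-a,v\rangle\le-\ell+h\cdot\frac\ell{2h}=-\frac\ell2,$$
and hence $\langle x-a,v\rangle\le-\ell/2$. These directions have measure at least $c(\ell/h)^{D-1}$. Therefore
$$w(K)-w(A')\ge c\,\ell^Dh^{1-D}\ge c\,|A|^Dh^{1-D^2}.\qquad∎$$

**Lemma 10.** *For every integer $J\ge D$ there are $\Gamma<\infty$ and a smooth $\mathbb Z^D$-periodic function $f$ of mean zero such that*

1. *$|f|\le J$ and $\int_{[0,1]^D}|f|\ge\sqrt{J/6}$;*
2. *$|\int_Af|\le2D|A|$ for every bounded convex $A\subset\mathbb R^D$ with $\operatorname{diam}A\ge\Gamma$.*

*Proof.* Let $\xi_j=(4^j,4^{2j},\dots,4^{Dj})$ and
$$f(x)=\sum_{j=1}^J\cos(2\pi\langle\xi_j,x\rangle).$$
On the cube, $\int f^2=J/2$. Four signed powers of $4$ sum to zero only if they cancel in pairs, so $\int f^4\le3(2J)^2/16$. Hölder's inequality gives
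$$\int|f|\ge\Big(\int f^2\Big)^{3/2}\Big(\int f^4\Big)^{-1/2}\ge\sqrt{J/6}.$$

Any $D$ of the $\xi_j$ are linearly independent, by the Vandermonde determinant. By compactness there is $\kappa>0$ such that each unit vector $u$ has $|\langle\xi_j,u\rangle|<\kappa$ for at most $D-1$ indices. On a segment of direction $u$ and length at least $J/\kappa$, each of the other cosines has average at most $1/(\pi J)$ in absolute value. So $f$ has average at most $D$ in absolute value on every segment this long.

Set $\Gamma=J^2/\kappa$. Take $A$ closed, and let $[a,a']$ be a diameter. Every point $x$ of $(1-1/J)A+a/J\subset A$ satisfies $x+(a'-a)/J\in A$. Thus the chords parallel to $a'-a$ and shorter than $J/\kappa$ cover a fraction at most $1-(1-1/J)^D\le D/J$ of $A$. They contribute at most $D|A|$ to $|\int_Af|$. By Fubini's theorem, the remaining chords also contribute at most $D|A|$. ∎

### B.3 Proof of Proposition 5

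Write $A^\uparrow$ for the parent of a cell $A$, and $A'$ for its sibling. Since volume is additive, the following sum of nonnegative terms telescopes:
$$\sum_{A\ne\text{root}}|A|\big(w(A^\uparrow)-w(A)\big)=w([0,1]^D)-\sum_{A\text{ leaf}}|A|\,w(A)\le\sqrt D.\tag{1}$$

Let $\mathcal A$ be the set of leaves of positive volume and diameter at most $h$. It does not contain the root. For $A\in\mathcal A$, Lemma 9 gives
$$|A'|\,|A|^D\le Ch^{D^2-1}|A'|\big(w(A^\uparrow)-w(A')\big),$$
which is also trivially true if $|A'|=0$. Distinct leaves have distinct siblings, so (1) bounds the sum of the right sides. Using $|A^\uparrow|=|A'|+|A|$,
$$\sum_{\mathcal A}|A^\uparrow|\,|A|^D\le Ch^{D^2-1}+h^{D^2}\sum_{\mathcal A}|A|\le Ch^{D^2-1}.$$
Each parent occurs at most twice. Hölder's inequality now yields
$$V^D\le\Big(\sum_{\mathcal A}|A^\uparrow|\,|A|^D\Big)\Big(\sum_{\mathcal A}\frac1{|A^\uparrow|}\Big)(\#\mathcal A)^{D-2}\le Ch^{D^2-1}(2W)(2N)^{D-2}.\qquad∎$$

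### B.4 Proof of Proposition 6

The probability is the expected total volume of the leaves of diameter at most $h$. Each has volume at most $h^D$, and we ignore those of volume zero.

*Any splits.* There are at most $n+1\le2n$ leaves.

*Sampled splits.* The $D$ axis parallel hyperplanes through a point $x$ of a box $A$ define $2D$ possible children of $A$. For each of these $2D$ choices, the set of $x$ for which the child has volume at most $h^D$ itself has volume at most $h^D$. Sum over steps and active leaves. The expected number of possible children of volume at most $h^D$, defined by points arriving in active leaves, is at most $2DFnh^D$. Every leaf we are counting is one of these.

*Axis aligned splits.* A leaf of diameter at most $h$ shares $D-1$ side lengths with its parent. The parent therefore has volume at most $h^{D-1}$. By Lemma 4, the expected number of such leaves is at most $2Fnh^{D-1}$.

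*Linear splits.* Apply Proposition 5 with $N\le n$. Jensen's inequality and Lemma 4 give $\mathbb EW^{1/D}\le(Fn)^{1/D}$.

For the last assertion, put $h=\epsilon\rho$ and use the bound corresponding to the larger term in $\rho$. Each bound has exponent at least one in $h$. ∎

### B.5 Proof of Proposition 7

Each of the first $d$ sides of a cell either has length one or was last cut in a proper ancestor. In the second case it retained at least a third of that ancestor's size, which is at least the size of the parent. This proves the first claim.

Call a cell *wide* if its size exceeds $r$. Wide cells and their children have volume at least $v=(r/3)^d$. Ancestors of wide cells are wide, so the splits of wide cells alone form a partition of the cube. There are consequently at most $1/v$ such splits.

Let $U_t\le1$ be the total volume of wide leaves after step $t$. At the next step, either all of them or $F$ of them are active. The conditional probability that one is split is at least
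$$\frac1{3B}\min\{U_t,Fv\}\ge\frac{U_t}{3B}\min\{1,Fv\}.$$
Since $U_t$ is nonincreasing, summing over the first $t$ steps gives
$$t\min\{1,Fv\}\,\mathbb EU_t\le3B/v.$$
The probability in the proposition is at most $B\,\mathbb EU_t$. ∎

### B.6 Proof of Proposition 8

The sequence of cuts is deterministic, and only the waiting times are random. We first study the completed sequence. Put
$$\phi(y,z)=z+\frac{\|y\|^2}R,\qquad\text{so that}\qquad\phi-\ell_p=\frac{\|y-p\|^2}R.$$
In every stage $\gamma\ge h$ and $b\ge h$. Moreover $\gamma=h\sqrt{2D/\Lambda}\le\sqrt{2D}\,h^{3/4}$. Since $\delta\le D\gamma$ and $\Lambda\ge\sqrt h$, we can choose $h_0$ so that $\delta\le\Lambda/8$ in every stage.

*The remainder.* We claim that $K\subset\{\phi<\lambda\}$ at the start of level $\lambda$. This holds initially, because $\phi\le D$ on the column. If it holds at level $\lambda$, then every $(y,z)\in K$ has $y\in[0,b]^{D-1}$. Some $p\in P$ therefore satisfies
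$$\|y-p\|^2/R\le D\min\{\gamma,R\}^2/R\le\delta.$$
A point that survives the cut for this $p$ has $\phi<\lambda-\delta$. This proves the claim for the next level, including when that level begins a new stage.

Points removed in the current stage or an earlier one have $\phi\ge\Lambda/4$. Hence, throughout the stage, $K$ contains the box
$$0<z<\frac\Lambda{8D},\qquad0<y_i<\frac b{3\sqrt D}\quad(1\le i<D).$$
It follows that
$$\mu(K)\ge c\Lambda b^{D-1}\ge ch^{D-1/2}.\tag{2}$$

*The diameters.* On the piece removed for $(\lambda,p)$ we have $\lambda-2\delta\le\ell_p\le\phi<\lambda$. Thus $\|y-p\|^2\le2R\delta\le2D\gamma^2$, and $\ell_p$ varies by at most $2D\gamma$. Since $\|p\|\le\sqrt DR$, the coordinate $z$ also varies by at most $C\gamma$. The piece has diameter at most $C\gamma$.

The pieces from stage $j$ lie in $\{z<\Lambda\}$, so their total volume is at most $\Lambda|S|$. The sum of volume times diameter over all pieces is therefore at most
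$$C|S|\sum_j2^{-j}\,2^{j/2}h\le Ch|S|.$$
The last stage has $\Lambda<2\sqrt h$, and the final remainder lies in $[0,b]^{D-1}\times[0,\Lambda]$. Using $b\le R$ and $b^2\le\Lambda R$, its volume times its diameter is at most
$$C\Lambda b^{D-1}(b+\Lambda)\le C\Lambda^2R^{D-1}\le Ch|S|.$$

*The waiting time.* Stage $j$ has at most $(\Lambda/\delta)\lceil b/\gamma\rceil^{D-1}$ cuts. We have $\delta\ge\gamma h/R$, so by (2) the expected duration of the stage is at most
$$\frac C\delta\Big(\frac1\gamma+\frac1b\Big)^{D-1}\le\frac{CR}{\gamma h^D}=C\,2^{-j/2}W_0,\qquad W_0=Rh^{-(D+1)}.$$
The waiting times $\tau_i$ for the individual cuts are independent geometric variables. Their parameters $q_i$ thus satisfy $\sum_i1/q_i\le C_1W_0$. As $q_i\le BR^{D-1}$, there are at most $CR^Dh^{-(D+1)}$ cuts.

Let $\theta=\frac12\min_iq_i$. Then
$$\mathbb Ee^{\theta\tau_i}=\frac{q_i}{e^{-\theta}-1+q_i}\le\frac1{1-\theta/q_i}\le e^{2\theta/q_i}.$$
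By (2) and $R\ge h$, we have $\theta W_0\ge ch^{-1/2}$. With $C_0=2C_1+1$, Markov's inequality gives
$$\mathbb P\Big(\sum_i\tau_i>C_0W_0\Big)\le e^{-\theta W_0}\le Ch.$$
Diameters never exceed $\sqrt D$, so an unfinished run contributes at most $Ch|S|$ to the expectation. The bound $B$ on the density completes the proof. ∎

### B.7 Proof of Theorem 1

The lower bound follows from Proposition 6 with a small constant $\epsilon$. We treat the upper bounds in turn.

*Sampled splits.* Use LongestSide$(D,0)$. By Proposition 7, the size of $A_n(X)$ exceeds $r\ge\rho$ with probability at most $C(\rho/r)^D$. Since $D\ge2$, integration in $r$ gives $\mathbb E\operatorname{diam}A_n(X)\le C\rho$. This tree does not depend on $n$.

*Axis aligned and linear splits.* Let $h=C_2\rho$, with $C_2\ge1$ chosen below. If $h>h_0$, the unsplit cube is good enough. Otherwise set
$$R=h\quad\text{(axis aligned)},\qquad R=\max\{h,F^{-1/(D-1)}\}\quad\text{(linear)},$$
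and let $q=\max\{1,R^{1-D}/F\}$. In the two cases, $qRh^{-(D+1)}$ equals
$$\max\{h^{-D},h^{-(2D-1)}/F\}\qquad\text{and}\qquad\max\{h^{-D},F^{-1/(D-1)}h^{-(D+1)}\},$$
respectively. The definition of $\rho$ gives, in both cases,
$$qRh^{-(D+1)}\le n/C_2.\tag{3}$$

Run LongestSide$(D-1,R)$ for $\lceil n/2\rceil$ steps. By Proposition 7, the leaves of size at most $R$ are $R$-columns, and there are at most $(3/R)^{D-1}$ of them. By the same proposition and (3), the other leaves have expected total measure at most
$$CqR^{1-D}/n\le Ch^{D+1}R^{-D}\le Ch.$$
Now run Peel in the columns, $F$ at a time. There are at most $Cq$ groups, so by (3) this takes at most $Cn/C_2$ steps, where $C$ does not depend on $C_2$. Choose $C_2$ to make this at most $n/2$. Summing Proposition 8 over the columns gives $\mathbb E\operatorname{diam}A_n(X)\le Ch$.

*Quadratic splits.* We may assume $n\ge16$. In Balls$(n)$ we then have $\sum_jT_j\le n$ and $T_j\ge2^{-j/2}n/8$. The centres used in stage $j$ are $r_j$-separated, so at most $Cr_j^{-D}$ points hit the remainder during that stage. Let $K_j$ be the remainder at its end. Since the remainder only shrinks,
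$$T_j\,\mathbb E\mu(K_j)\le Cr_j^{-D},\qquad\text{so}\qquad\mathbb E\mu(K_j)\le C2^{-j(D-1/2)}.$$
Pieces from stage $j+1$ lie in $K_j$ and have diameter at most $4r_j$. The last stage has $r_j>1/2$, so its remainder also has diameter at most $Cr_j$. Hence
$$\mathbb E\operatorname{diam}A_n(X)\le2r_0+Cr_0\sum_j2^{-j(D-3/2)}\le Cn^{-1/D}.\qquad∎$$

### B.8 Proof of Theorem 2

*Upper bound.* Assume $n\ge2$. Grow the tree of Theorem 1 from the first $\lfloor n/2\rfloor$ points, and use the rest as estimation points. Let $r=\max\{\rho,n^{-1/(2s+D)}\}$, and keep class counts on a grid of side $1/\lceil1/r\rceil$.

For a leaf $A$, let $A^+$ be the union of the grid cells meeting it. On $A$, let $\hat\eta$ be the fraction of estimation points in $A^+$ with label $1$, or $1/2$ if there are none. Give $A$ the label $1$ exactly when $\hat\eta>1/2$. The forest consists of $M$ copies of this tree.

Condition on the tree. Given the number $N$ of estimation points in $A^+$, the mean absolute deviation of $\hat\eta$ from $\mathbb P(Y=1\mid X\in A^+)$ is at most $(N+1)^{-1/2}$. Since $N$ is binomial,
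$$\mathbb E(N+1)^{-1}\le\frac2{n\mu(A^+)}\le\frac C{nr^D}\le Cr^{2s}.$$
For $x\in A$, the Hölder condition then gives
$$\mathbb E|\hat\eta(x)-\eta(x)|\le Cr^s+(\operatorname{diam}A+\sqrt D\,r)^s.$$
The expected excess risk is at most $2\mathbb E|\hat\eta(X)-\eta(X)|$ (Devroye et al., 1996, Theorem 2.2). By Jensen's inequality and Theorem 1, this is at most $Cr^s$.

*The lower bound $\rho^s$.* For quadratic splits $\rho^s\le n^{-s/(2s+D)}$, so only the other three families need attention. Their leaves are convex.

Choose $J\ge D$ with
$$\tfrac12\sqrt{J/6}\ge M(2D+1)+1,$$
and take $f$ and $\Gamma$ from Lemma 10. Let $X$ be uniform. By Proposition 6, there is a constant $\epsilon>0$ such that every tree has $\mathbb P(\operatorname{diam}A_n(X)\le\epsilon\rho)\le1/J$. Set
$$k=\lceil\Gamma/(\epsilon\rho)\rceil,\qquad f_k(x)=f(kx),\qquad\eta=\tfrac12+c_0k^{-s}f_k.$$
Since $f$ is bounded and Lipschitz, this distribution belongs to $\mathcal H_s$ for a small constant $c_0>0$ independent of $k$.

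Let $g^1,\dots,g^M$ be the tree classifiers. By Lemma 10, leaves of diameter greater than $\epsilon\rho$ satisfy $|\int_Af_k|\le2D|A|$. The other leaves satisfy $|\int_Af_k|\le J|A|$. Whatever labels are used, it follows that
$$\mathbb E\int f_kg^i\le2D+1.\tag{4}$$

The forest predicts the sign of $G=\sum_ig^i-\frac12$, and $\frac12\le|G|\le M+\frac12$. With $\mathcal E=\{f_kG<0\}$, we get
$$\int f_kG\ge\frac12\int|f_k|-(M+1)\int_{\mathcal E}|f_k|.$$
By periodicity, $\int f_k=0$ and $\int|f_k|\ge\sqrt{J/6}$. Taking expectations and using (4) gives $\mathbb E\int_{\mathcal E}|f_k|\ge1/(M+1)$. Therefore
$$\mathbb EL(g_n)-L^*=\mathbb E\int_{\mathcal E}|2\eta-1|\ge\frac{2c_0k^{-s}}{M+1}\ge c\rho^s.$$

*The lower bound $n^{-s/(2s+D)}$.* This is classical (Yang, 1999), and we recall the argument. Let $X$ be uniform and $k=\lceil n^{1/(2s+D)}\rceil$. Let $Q(x)$ be the cell containing $x$ in the grid of side $1/k$. Draw independent uniform signs $\omega_Q$, and put
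$$\eta(x)=\tfrac12+\tfrac14k^{1-s}\,\omega_{Q(x)}\operatorname{dist}(x,\partial Q(x)).$$
These distributions belong to $\mathcal H_s$. Two of them that differ in one sign give $n$-samples at Kullback–Leibler divergence at most $\frac4{15}nk^{-D-2s}<\frac12$. By Pinsker's inequality, any classifier predicts $\omega_{Q(x)}$ incorrectly at $x$ with probability at least $1/4$. Its average excess risk is at least $\frac14\int|2\eta-1|\ge ck^{-s}$.

The larger of the two lower bounds is at least half their sum. ∎

**Remark 11.** Suppose each leaf uses only its own estimation points, as in Denil et al. For a tree with at most $N$ leaves, the same calculation and the Cauchy–Schwarz inequality bound the estimation error by $C\sqrt{N/n}$. Our sampled, axis aligned and quadratic constructions, tuned to resolution $r$, have $O(r^{-D})$ leaves, so they attain Theorem 2 without pooling. The linear construction with $F=1$ has $O(h^{-(D+1)})$ leaves at resolution $h$. Without pooling it gives the rate $n^{-s/(2s+D+1)}$, which is the offline rate in one more dimension.

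### B.9 Extension to an Unknown Horizon

*Proof of Theorem 3.* The upper bound is attained by LongestSide$(D,0)$, as shown in B.7.

For the lower bound, suppose that $\mathbb E\operatorname{diam}A_t(X)\le\epsilon(Ft)^{-1/(2D)}$ for all $t\ge2^{i_0}$. Fix $I>i_0$. Put $a=2\sum_{j\ge0}2^{-j/(4D)}$ and
$$r_i=a\epsilon\,(F2^i)^{-1/(2D)}\,2^{(I-i)/(4D)},\qquad i_0\le i\le I.$$
Let $Z$ be the random set of points $x$ with $\operatorname{diam}A_{2^i}(x)\le r_i$ for all these $i$. Markov's inequality and a union bound give $\mathbb E|Z|\ge1/2$.

Consider a leaf at time $2^I$ that meets $Z$. Its volume is at most $r_I^D$. Either it is one of the at most $2^{i_0}+1$ leaves present at time $2^{i_0}$, or it was created during $(2^i,2^{i+1}]$ for some $i_0\le i<I$. In the second case its parent lies in $A_{2^i}(x)$ for some $x\in Z$, and so has volume at most $r_i^D$. Lemma 4 bounds the expected number of these parents by $F2^ir_i^D$. Consequently
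$$
\begin{aligned}
\frac12&\le r_I^D\Big(2^{i_0}+1+2\sum_{i=i_0}^{I-1}F2^ir_i^D\Big)\\
&\le(2^{i_0}+1)\,r_I^D+2(a\epsilon)^{2D}\sum_{j\ge1}2^{-j/4}.
\end{aligned}
$$
The first term tends to zero as $I\to\infty$, and the last sum is less than $6$. Thus $(a\epsilon)^{2D}\ge1/24$, which bounds $\epsilon$ below by a constant depending only on $D$. ∎
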